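# A SHORT PROOF OF THE BOGGS–TOLLE–WANG CHARACTERIZATION OF SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Boggs–Tolle–Wang theorem, which characterizes Q-superlinear convergence of quasi-Newton methods for equality constrained optimization by a projected Dennis–Moré condition. The iterates are assumed to converge to a point where the constraint gradients are independent and the second order sufficiency conditions hold. No initial rate and no further condition on the Hessian approximations is required. The proof scales two consecutive errors by a common factor and obtains necessity and sufficiency from a single limit.

**1. Introduction.** This paper is concerned with the problem

$$\text{(NLP)}\qquad \text{Minimize } f(x)\quad\text{subject to } g(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Write $l(x,\lambda)=f(x)+\lambda^Tg(x)$. Given a matrix $B_k$, a quasi-Newton method for NLP finds a step $\delta^k$, a multiplier $\lambda^{k+1}$ and a new iterate from

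$$B_k\delta^k+l_x(x^k,\lambda^{k+1})=0, \tag{1.1}$$

$$g(x^k)+\nabla g(x^k)^T\delta^k=0, \tag{1.2}$$

$$x^{k+1}=x^k+\delta^k. \tag{1.3}$$

Suppose that $x^k\to x^*$, where $x^*$ has independent constraint gradients and satisfies the second order sufficiency conditions with multiplier $\lambda^*$. Let $P_k$ be the orthogonal projection onto the null space of $\nabla g(x^k)^T$. Boggs, Tolle and Wang [1, Theorem 3.1] showed that the convergence is Q-superlinear exactly when

$$\frac{|P_k(B_k-l_{xx}(x^*,\lambda^*))\delta^k|}{|\delta^k|}\to0. \tag{1.4}$$

This extends the unconstrained criterion of Dennis and Moré [4]. In [1] the convergence is assumed to be linear. The $B_k$ are assumed to be symmetric, nonsingular, uniformly bounded, and uniformly positive definite on the null space of $\nabla g(x^*)^T$. The proof develops an analysis of Powell [8] through three lemmas.

Several other proofs are known. Nocedal and Overton [7] and Fontecilla, Steihaug and Tapia [6] removed the assumption of linear convergence. Stoer and Tapia [10] gave a short derivation that applies the Dennis–Moré theory to an auxiliary system of equations built from the projected gradient.

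Bonnans [2] allowed inequality constraints, and a textbook treatment is [3, Theorem 15.7]. For convergent primal-dual sequences, Fernández, Izmailov and Solodov [5] dispensed with constraint qualifications by means of a primal error bound. Sarabi [9] and Wu, Wang and Hu [11] have carried that approach to composite problems and to perturbed and stabilized methods.

Even when restricted to NLP, the proofs known to us need three things in addition to a Taylor expansion, either explicitly or through the Dennis–Moré theorem:

(a) a bound on the error in terms of a residual, obtained from the inverse of a Jacobian or from an error bound theorem;

(b) a reverse estimate, to prove the opposite implication;

(c) a comparison of $|\delta^k|$ with $|x^k-x^*|$, because (1.4) and the definition of superlinear convergence have different denominators.

In [11, § 4.1], for example, these are Assumption 3, Lemma 4.1 and equation (35).

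The proof given here (Lemma 1 and Theorem 3.1) needs none of the three. We divide the errors at steps $k$ and $k+1$ by the sum of their lengths and pass to a limit $(u,v)$. The ratio of the errors and the quotient in (1.4) then both have explicit limits, and each limit vanishes exactly when $v=0$. There is no auxiliary system, no derivative of the projection, and no constant to estimate. The only tools are the definition of the derivative and the Bolzano–Weierstrass theorem.

The ingredients are familiar. Removing the multiplier by projection is already done in [1], and linearizing at the solution is common to the direct proofs. Taking a limit of normalized errors is the usual way to prove second order sufficiency and error bounds (cf. [2], [5]). What we have not seen elsewhere is the joint normalization of two consecutive errors, which makes (a)–(c) unnecessary. We claim novelty for this argument only, and not for the weaker hypotheses it allows. A companion result (Theorem 3.2) shows that the same limit also gives explicit bounds on the rate.

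**2. Notation and standing assumptions.** The symbol $|\cdot|$ is the Euclidean norm, and $\nabla g(x)$ is the $n\times m$ matrix whose columns are the constraint gradients. We take $f$ and $g$ to be twice continuously differentiable near $x^*$, and put

$$A=\nabla g(x^*),\qquad H=l_{xx}(x^*,\lambda^*).$$

Throughout we assume that

(i) $g(x^*)=0$ and $l_x(x^*,\lambda^*)=0$;

(ii) $A$ has rank $m$;

(iii) $y^THy>0$ whenever $A^Ty=0$ and $y\ne0$.

By (ii), the orthogonal projection

$$P(x)=I-\nabla g(x)\big(\nabla g(x)^T\nabla g(x)\big)^{-1}\nabla g(x)^T$$

is defined and continuous near $x^*$, and $P(x)\nabla g(x)=0$. Let $P_k=P(x^k)$ and $P=P(x^*)$. If $A^Ty=0$, then $Py=y$ and so $y^TPHy=y^THy$. Hence (iii) gives

$$A^Ty=0,\quad y\neq0\quad\Longrightarrow\quad PHy\neq0. \tag{2.1}$$

We consider any sequences satisfying (1.1)–(1.3) with $x^k\to x^*$. The $B_k$ are arbitrary $n\times n$ matrices, and the multipliers need not converge. Set

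$$e^k=x^k-x^*,\qquad r^k=P_k(B_k-H)\delta^k .$$

So that the quotients below are defined, we assume that $e^k\ne0$ and $\delta^k\ne0$ for large $k$. This is implicit in [1]: condition (1.4) presupposes $\delta^k\neq0$, and under linear convergence $e^k=0$ would force $\delta^k=0$. For $a>0$ we read $a/0$ as $\infty$.

**3. The characterization of superlinear convergence.** We begin by finding what the iteration becomes after rescaling.

LEMMA 1. *Let $\rho_k>0$, and suppose that $e^k/\rho_k\to u$ and $e^{k+1}/\rho_k\to v$ along a subsequence. Then $A^Tv=0$, and along the same subsequence*

$$\delta^k/\rho_k\to v-u,\qquad r^k/\rho_k\to-PHv.$$

*Proof.* The first limit holds because $\delta^k=e^{k+1}-e^k$. By (i),

$$g(x^k)=A^Te^k+o(|e^k|),\qquad l_x(x^k,\lambda^*)=He^k+o(|e^k|),$$

so $g(x^k)/\rho_k\to A^Tu$ and $l_x(x^k,\lambda^*)/\rho_k\to Hu$. Dividing (1.2) by $\rho_k$ and taking the limit gives $A^Tu+A^T(v-u)=0$, that is, $A^Tv=0$.

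Since $P_k\nabla g(x^k)=0$, the vector $P_kl_x(x^k,\lambda)$ does not depend on $\lambda$. Thus (1.1) gives $P_kB_k\delta^k=-P_kl_x(x^k,\lambda^*)$, and

$$\frac{r^k}{\rho_k}=-P_k\,\frac{l_x(x^k,\lambda^*)+H\delta^k}{\rho_k}\to-P\big(Hu+H(v-u)\big)=-PHv.\qquad\square$$

THEOREM 3.1. *Under the assumptions of § 2, $\{x^k\}$ converges to $x^*$ Q-superlinearly if and only if (1.4) holds. That is,*

$$\frac{|e^{k+1}|}{|e^k|}\to0\quad\Longleftrightarrow\quad\frac{|r^k|}{|\delta^k|}\to0 .$$

*Proof.* Take $\rho_k=|e^k|+|e^{k+1}|$. Every subsequence has a further subsequence along which $(e^k,e^{k+1})/\rho_k$ converges to some $(u,v)$ with $|u|+|v|=1$. By Lemma 1, $A^Tv=0$ and, along that subsequence,

$$\frac{|e^{k+1}|}{|e^k|}\to\frac{|v|}{|u|},\qquad\frac{|r^k|}{|\delta^k|}\to\frac{|PHv|}{|v-u|}. \tag{3.1}$$

Neither limit has the form $0/0$. Indeed, if $v=0$, both denominators equal $1$ and both limits are zero. If $v\neq0$, both numerators are positive by (2.1), and both limits lie in $(0,\infty]$.

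Consequently one quotient cannot tend to zero while the other stays bounded away from zero along a subsequence. $\square$

The assumptions of [1, Theorem 3.1] imply those of § 2, and equations (1.6)–(1.7) of [1] are our (1.1)–(1.2). The theorem of Boggs, Tolle and Wang is therefore proved in full. Condition (iii) entered only through (2.1), so the same proof covers any stationary point satisfying (i) and (ii) at which the reduced Hessian is nonsingular.

Although it uses subsequences, the argument retains quantitative information. Suppose $m<n$, and let $\mu$ and $M$ be the least and greatest values of $|PHy|$ over unit vectors $y$ with $A^Ty=0$. By (2.1), $\mu>0$. Put

$$q=\limsup_{k\to\infty}\frac{|e^{k+1}|}{|e^k|},\qquad\theta=\limsup_{k\to\infty}\frac{|r^k|}{|\delta^k|}.$$

THEOREM 3.2. *Let the assumptions of § 2 hold, with $m<n$. If $\theta<\mu$, then $q\le\theta/(\mu-\theta)$. If $q<1$, then $\theta\le Mq/(1-q)$. In particular, the convergence is Q-linear whenever $\theta<\mu/2$.*

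*Proof.* For the first bound, start from a subsequence on which the first quotient in (3.1) tends to $q$. The second limit is at most $\theta$, so

$$\mu|v|\le|PHv|\le\theta(|u|+|v|).$$

Hence $u\ne0$ and $q=|v|/|u|\le\theta/(\mu-\theta)$.

For the second bound, start from a subsequence on which the second quotient tends to $\theta$. Now $|v|\le q|u|$, so $|PHv|\le Mq|u|$ and $|v-u|\ge(1-q)|u|>0$. Dividing gives the result. $\square$

Both bounds can be attained. Take $f(x)=x_1^2/2$, $g(x)=x_2$, $x^0=(1,0)^T$ and $B_k=bI$, with $b>1/2$ and $b\ne1$. Then $\mu=M=1$, $\theta=|b-1|$ and $q=|b-1|/b$. The first bound is an equality for $b<1$, and the second for $b>1$. Theorem 3.2 takes the convergence of $\{x^k\}$ as given, so it does not replace the local convergence result [1, Theorem 3.3].
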